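\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lad}{\Lambda_{\mathrm{ad}}}
\newcommand{\Lst}{\Lambda_{\mathrm{st}}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{On the Optimality of Fixed Probabilities among\\ All Adaptive Coordinate Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
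The parallel coordinate descent method `NSync draws all its updates from one fixed distribution. We determine how much can be gained by choosing coordinates, probabilities and stepsizes afresh at every iteration. For functions whose Hessians lie between any two matrices $G\succ0$ and $M\succeq2G$, and for any batch size $\tau$, the gain is at most an absolute constant. The best complexity over all adaptive rules with ESO stepsizes is $\Theta((\Lambda_{OS}/\tau+\Lambda_{FP})\log(1/\epsilon))$, where $\Lambda_{OS}$ and $\Lambda_{FP}$ are the values of two semidefinite programs, and `NSync attains it. We also treat rules that know the objective in advance. In the time needed to cut the error by a constant factor, their largest possible advantage is $\Theta(1)$ on positive definite quadratics, $\Theta(\log(2+r))$ on quadratics of nullity $r$, and $\Theta(n)$ on general strongly convex functions. In the last case a greedy serial method can need order $n$ times fewer iterations than every fixed parallel one.
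\end{abstract}

\section{Introduction}

We study coordinate descent for the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\phi(x),
\end{equation}
with $\phi$ convex and differentiable. Richt\'arik and Tak\'a\v{c} \cite{RT} introduced `NSync, which updates a random set of coordinates drawn from an arbitrary fixed law, and they chose the law so as to minimize their complexity bound. This leaves open whether optimal probabilities make a good \emph{method}. A rule that looks at the gradient, or plans many steps ahead, might be far faster. Algorithm~\ref{alg} contains all such rules.

\begin{algorithm}[h!]
\caption{(Adaptive `NSync)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^n$ and a family of admissible laws on $\R^n_+$
\FOR{$k=0,1,2,\dots$}
\STATE Choose an admissible law, in any way, and draw a stepsize vector $s^k$ from it
\STATE Set $x^{k+1}=x^k-\sum_i s^k_i\nabla_i\phi(x^k)e^i$
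\ENDFOR
\end{algorithmic}
\end{algorithm}

The updated coordinates are those with $s_i^k>0$, and their expected number is the \emph{batch size}. A method is \emph{static} if it always uses the same law. `NSync is the static method with $s_i=1/w_i$ for $i$ in a random set $\hat S$, and $s_i=0$ otherwise. Cyclic, shuffled and greedy orders, as well as adaptive importance sampling, are instances that are not static. The admissible laws will be those satisfying an expected separable overapproximation (ESO).

Our main result, Theorem~\ref{thm:main}, says that on the class of functions with $G\preceq\nabla^2\phi\preceq M$, where $M\succeq 2G$, the best rule with batch size $\tau$ needs
\[
\Theta\left(\left(\tfrac{\Lambda_{OS}}{\tau}+\Lambda_{FP}\right)\log\tfrac1\epsilon\right)
\]
iterations, and that `NSync with explicit probabilities achieves this. The constants are absolute, and the statement holds for every such pair $(G,M)$. Theorems~\ref{thm:time} and~\ref{thm:gap} make the comparison on a single function, and Section~\ref{sec:ex} shows that their losses are unavoidable. Throughout we count iterations from the worst starting point. The cost of computing the probabilities is not counted, and methods with momentum or block Newton steps are outside our scope.

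\paragraph{Literature.} Optimal serial probabilities for linear systems solve a semidefinite program \cite{GR}. Importance samplings for larger batches were designed in \cite{CR,HR}, using the ESO theory of \cite{QR}. These works optimize bounds for static methods. Adaptive probabilities were proposed in \cite{GD,CQR,SRJ}. Greedy rules are known to have better guarantees than fixed sampling \cite{Nutini,GMMN}, and both of these papers note that one-step comparisons do not account for rules that plan ahead. Instances on which cyclic orders beat random ones appear in \cite{GOPV,YD}.

Several of our tools are classical. The proof of Theorem~\ref{thm:time} follows the familiar link between linear convergence and quadratic growth \cite{NNG}. Theorem~\ref{thm:gap}(i) is an instance of Maurey's factorization argument \cite{Maurey}. For quadratics it is the little Grothendieck inequality, in the form of Nesterov's $\pi/2$ theorem \cite{Nesterov}. Theorem~\ref{thm:gap}(ii) uses a truncation device from the same theory \cite{Pisier}; the rounding of \cite{NRT} would give $\log n$ in place of $\log(2+r)$. We are not aware of an earlier lower bound that holds for all adaptive rules and matches a fixed sampling for every Hessian and every batch size.

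\section{Analysis}

Upper bounds will rest on Assumption~\ref{ass:safe}. Lower bounds need only the weaker Assumption~\ref{ass:descent}.

\emph{Notation:} As in \cite{RT}, $\|x\|_u^2:=\sum_iu_ix_i^2$ and $x\bullet y$ is the entrywise product. The operations $|x|$, $\sqrt{x}$ and $x^{-1}$ are entrywise too. For matrices, $\|x\|_G^2:=x^TGx$ and $\circ$ is the entrywise product. The set $X^*$ of solutions of \eqref{eq:P} is assumed to be neither empty nor all of $\R^n$, and $\delta(x):=\phi(x)-\min\phi$. We write $\E_k$ for expectation given $x^0,\dots,x^k$.

\begin{assumption}[Safe laws]\label{ass:safe}
The law of $s$, with mean $d:=\E[s]$, is \emph{safe}: for all $x$,
\begin{equation}\label{eq:safe}
\E[\phi(x-s\bullet\nabla\phi(x))]\le\phi(x)-\tfrac12\|\nabla\phi(x)\|_d^2 .
\end{equation}
\end{assumption}

The ESO of \cite{RT} implies \eqref{eq:safe} with $d_i=p_i/w_i$, where $p_i:=\Prob(i\in\hat S)$. Mixtures of safe laws are safe. We therefore describe the admissible laws by a compact convex set $\D\subset\R^n_+$ of means, which we assume to contain a positive vector. Let
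\[
N(h)^2:=\inf_{d\in\D,\;d>0}\|h\|^2_{d^{-1}},\qquad N_*(g)^2:=\max_{d\in\D}\|g\|_d^2 .
\]
The function $\frac12N^2$ is convex, being a partial infimum of a jointly convex function, and its conjugate is $\frac12N_*^2$. So $N$ and $N_*$ are dual norms. Both depend only on the absolute values of the entries, and are nondecreasing in them.

In the \emph{serial setting}, $\phi$ has coordinate Lipschitz constants $L_i$ and $s=e^i/L_i$ with probability $p_i$. These laws are safe, $\D=\{d\ge0:\sum_iL_id_i=1\}$, and $N(h)=\sum_i\sqrt{L_i}|h_i|$.

\begin{assumption}[Descent]\label{ass:descent}
The iterates form a \emph{$\D$-descent sequence}: for all $k$,
\begin{equation}\label{eq:descent}
\E_k[\phi(x^{k+1})]\le\phi(x^k)-\tfrac12N(m^k)^2,\qquad m^k:=\E_k[\,|x^{k+1}-x^k|\,].
\end{equation}
\end{assumption}

Every run of Algorithm~\ref{alg} with safe laws whose means lie in $\D$ has this property, however the laws are chosen. Indeed, given the chosen law, the expected absolute step is $d\bullet|g|$ with $g=\nabla\phi(x^k)$. Since $\ve{y}{d\bullet|g|}\le N_*(y)\|g\|_d$ for all $y$, we have $N(d\bullet|g|)\le\|g\|_d$. Now use \eqref{eq:safe}, and average over the choice of law by Jensen's inequality.

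\begin{lemma}\label{lem:travel}
For a $\D$-descent sequence and integers $t,\ell\ge0$,
\[
N\Big(\E_t\Big[\textstyle\sum_{k=t}^{t+\ell-1}|x^{k+1}-x^k|\Big]\Big)\le\sqrt{2\ell\,\delta(x^t)} .
\]
\end{lemma}
\begin{proof}
The left side is at most $\sum_k\E_t[N(m^k)]\le(\ell\sum_k\E_t[N(m^k)^2])^{1/2}$. By \eqref{eq:descent}, the last sum is at most $2\delta(x^t)$.
\end{proof}

Adaptive and static methods are governed, respectively, by
\begin{equation}\label{eq:Lambdas}
\Lad(\phi,\D):=\sup_{x\notin X^*}\frac{\dist_N(x,X^*)^2}{2\delta(x)},\qquad
\Lst(\phi,\D):=\inf_{d\in\D,\;d>0}\lambda(\phi,d),
\end{equation}
where $\lambda(\phi,d):=\Lad(\phi,\{d\})$. Clearly $\Lad\le\Lst$. From now on $\phi$ is strongly convex or quadratic, so these numbers are finite.

Suppose $\phi$ is quadratic with Hessian $A$. Then $\dist_N(h,\ker A)$ is the maximum of $\ve gh$ over $g\in\operatorname{range}A$ with $N_*(g)\le1$. Maximizing over $h$ first gives
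\begin{equation}\label{eq:dual}
\Lad(\phi,\D)=\max_{0\ne g\in\operatorname{range}A}\frac{g^TA^\dagger g}{N_*(g)^2}.
\end{equation}

\begin{theorem}\label{thm:time}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] Suppose that from every $x^0$ there is a $\D$-descent sequence with $\E[\delta(x^K)]\le\epsilon\delta(x^0)$. Then $K\ge(1-\sqrt\epsilon)^2\Lad$. If all these sequences are generated by one safe law with mean in $\D$, then $K\ge(1-\sqrt\epsilon)^2\Lst$.
\item[(ii)] The static method with a safe law of mean $d>0$ satisfies
\[
\E[\delta(x^k)]\le\big(1-\tfrac{1}{4\lambda(\phi,d)}\big)^k\delta(x^0).
\]
If every $d\in\D$ is the mean of a safe law, then the greedy rule, which maximizes $\|\nabla\phi(x^k)\|_d$ over $\D$, satisfies the same bound with $\Lad$ in place of $\lambda(\phi,d)$. For quadratics the factor $4$ can be dropped.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\bar x:=\E[x^K]$. Convexity gives $\delta(\bar x)\le\epsilon\delta(x^0)$. By Lemma~\ref{lem:travel},
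\[
\dist_N(x^0,X^*)\le N(x^0-\bar x)+\dist_N(\bar x,X^*)\le\sqrt{2\delta(x^0)}\,\big(\sqrt K+\sqrt{\epsilon\Lad}\big).
\]
Taking the supremum over $x^0$ yields $\sqrt{\Lad}\le\sqrt K+\sqrt{\epsilon\Lad}$, which is the first claim. For a static method with mean $d$, take a positive $d^0\in\D$ and $t>0$. Its runs are $\{d+td^0\}$-descent sequences, and $\lambda(\phi,d+td^0)\ge\Lst/(1+t)$ because $(d+td^0)/(1+t)\in\D$. Apply the first claim and let $t\to0$.

(ii) Let $g=\nabla\phi(x)$ and let $x^*\in X^*$ be nearest to $x$ in the norm $N$. Then
\[
\delta(x)\le\ve{g}{x-x^*}\le N_*(g)\sqrt{2\Lad\delta(x)},
\]
so $\frac12N_*(g)^2\ge\delta(x)/(4\Lad)$. For quadratics $\ve g{x-x^*}=2\delta(x)$, which removes the $4$. With \eqref{eq:safe} this proves the bound for the greedy rule. The static bound is the case $\D=\{d\}$.
\end{proof}

Thus $\Lad$ and $\Lst$ are, up to absolute constants, the least numbers of iterations in which adaptive and static methods can cut the error by a factor of $4$. In particular, by this measure planning ahead gains only a constant over the greedy rule.

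To compare the two numbers, let $\phi$ be strongly convex with minimizer $x^*$. Let $\K$ be the closed convex hull of the points $\pm(x-x^*)/\sqrt{2\delta(x)}$, $x\ne x^*$. It is the unit ball of a norm $\|\cdot\|_\K$. Let $T(\phi)$ be the squared type 2 constant of this norm, that is, the least $T$ such that
\[
\E\big[\|\textstyle\sum_j\gamma_jz_j\|_\K^2\big]\le T\sum_j\|z_j\|_\K^2
\]
for all finite families $(z_j)$, where the $\gamma_j$ are independent standard Gaussians.

\begin{theorem}\label{thm:gap}
The following hold for every $\D$.
\begin{enumerate}
\item[(i)] If $\phi$ is strongly convex, then $\Lst\le\frac\pi2T(\phi)\Lad$, and the infimum defining $\Lst$ is attained.
\item[(ii)] If $\phi$ is quadratic and its Hessian has nullity $r\ge1$, then $\Lst\le25\log(2r+2)\,\Lad$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The function $\lambda(\phi,\cdot)$ is lower semicontinuous and $\lambda(\phi,d)\ge1/(2d_i\delta(x^*+e^i))$, so the infimum is attained. Let $Q$ be the convex hull of $\{z\bullet z:z\in\K\}$, which is compact. Let $U$ be the set of $u$ with $u\ge d^{-1}$ for some positive $d\in\D$, which is convex. By the minimax theorem,
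\[
\Lst=\inf_{u\in U}\max_{q\in Q}\ve uq=\max_{q\in Q}\inf_{u\in U}\ve uq=\max_{q\in Q}N(\sqrt q)^2 .
\]
Write a maximizer as a convex combination $q=\sum_j\mu_jz_j\bullet z_j$ with $z_j\in\K$, and put $\xi:=\sum_j\gamma_j\sqrt{\mu_j}z_j$. Then $\xi_i$ is a centered Gaussian with variance $q_i$, so $\E[|\xi|]=\sqrt{2q/\pi}$. Since $N^2\le\Lad$ on $\K$,
\[
\tfrac2\pi\Lst=N(\E[|\xi|])^2\le\E[N(\xi)^2]\le\Lad\E[\|\xi\|_\K^2]\le\Lad T(\phi).
\]

(ii) Let $A$ be the Hessian and $V$ its range. For a random vector $\xi$ put $\sigma(\xi):=\sqrt{\E[\xi\bullet\xi]}$ and $\nu(\xi):=(\E[\xi^TA^\dagger\xi])^{1/2}$. The map $\xi\mapsto N_*(\sigma(\xi))$ is a seminorm, bounded by $(\E[N_*(\xi)^2])^{1/2}$. By \eqref{eq:dual} and the minimax theorem,
\[
1/\Lst=\max_{d\in\D}\min_X\textstyle\sum_id_iX_{ii}=\displaystyle\min_X\max_{d\in\D}\textstyle\sum_id_iX_{ii},
\]
where $X\succeq0$ has range in $V$ and $\tr(A^\dagger X)=1$. Hence every $V$-valued $\xi$ satisfies
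\begin{equation}\label{eq:two}
\nu(\xi)\le\sqrt{\Lst}\,N_*(\sigma(\xi)),\qquad\nu(\xi)\le\sqrt{\Lad}\,(\E[N_*(\xi)^2])^{1/2},
\end{equation}
the second inequality being \eqref{eq:dual}. Fix a centered Gaussian $\xi$ whose covariance is a multiple of an optimal $X$, scaled so that $\sigma:=\sigma(\xi)$ has $N_*(\sigma)=1$. Then $\nu(\xi)=\sqrt{\Lst}$.

Let $t:=2\sqrt{\log(2r+2)}$ and $\beta:=e^{-t^2/4}=1/(2r+2)$. Clip each $\xi_i$ to $[-t\sigma_i,t\sigma_i]$ to obtain $\xi'$, and let $\xi'':=\xi-\xi'$. Then $N_*(\xi')\le t$. A standard Gaussian has $\E[(|\gamma|-t)_+^2]\le e^{-t^2/2}$, so $\sigma(\xi'')\le\beta\sigma$.

The two parts need not lie in $V$, and we correct them. By Auerbach's lemma and the Hahn--Banach theorem, there are a basis $f_1,\dots,f_r$ of $\ker A$ and vectors $b_1,\dots,b_r$ biorthogonal to it, with $N(f_j)=N_*(b_j)=1$. Put $\zeta:=\sum_j\ve{f_j}{\xi''}b_j$. Each coefficient has $L^2$ norm at most $\beta\ve{|f_j|}{\sigma}\le\beta$, so $(\E[N_*(\zeta)^2])^{1/2}\le r\beta$. The vector $\xi''-\zeta$ is orthogonal to $\ker A$. It therefore lies in $V$, and so does $\xi'+\zeta$. By \eqref{eq:two},
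\[
\sqrt{\Lst}\le\nu(\xi'+\zeta)+\nu(\xi''-\zeta)\le(t+r\beta)\sqrt{\Lad}+(r+1)\beta\sqrt{\Lst}.
\]
As $(r+1)\beta=\frac12$, we get $\Lst\le(2t+1)^2\Lad\le25\log(2r+2)\Lad$.
\end{proof}

\textbf{Size of $T(\phi)$.} If $\mathcal E\subseteq\K\subseteq\rho\mathcal E$ for a centered ellipsoid $\mathcal E$, then $T(\phi)\le\rho^2$. So $T(\phi)\le n$ always, by John's theorem. Often $T(\phi)$ depends on neither dimension nor conditioning.
\begin{itemize}
\item For a positive definite quadratic, $T(\phi)=1$. So if any rule with safe laws cuts the error by $4$ within $K$ iterations from every start, then some fixed law reaches accuracy $\epsilon$ within $\lceil2\pi K\log(1/\epsilon)\rceil$ iterations.
\item Let $\phi=f+\frac12\|\cdot\|_v^2$ with $f$ convex and Lipschitz, as in logistic regression. Then $\delta(x^*+th)/t^2$ is at least $\frac12\|h\|_v^2$ and tends to it as $t\to\infty$. Hence $\K$ is an ellipsoid and $T(\phi)=1$.
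\item For a strongly convex polynomial, $T(\phi)$ is bounded in terms of the degree alone. Indeed, $\K$ contains the unit ball of $H:=\nabla^2\phi(x^*)$. Moreover, $\delta(x^*+h)=\int_0^1(1-t)P(t)\,dt$ with $P(t):=h^T\nabla^2\phi(x^*+th)h\ge0$. By equivalence of norms on polynomials of bounded degree, this is at least a constant times $P(0)=\|h\|_H^2$.
\end{itemize}

\textbf{High accuracy.} The lower bound of Theorem~\ref{thm:time} has no factor $\log(1/\epsilon)$, and Example~\ref{ex:cyclic} shows that on a single quadratic it cannot have one. The factor appears once the Hessian is known only up to a factor of $2$.

Let $\F(G,M)$ be the class of $C^2$ functions with $G\preceq\nabla^2\phi\preceq M$ everywhere, and let $q_G(x):=\frac12\|x\|_G^2$. A method is \emph{local} if $x^{k+1}$ is determined by a random seed and by the values and derivatives of $\phi$ at $x^0,\dots,x^k$. It may know $G$ and $M$, and may use full gradients and Hessians free of charge.

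\begin{theorem}\label{thm:log}
There are absolute constants $c_1,c_2>0$ with the following property. Let $G\succ0$ and $\Lambda:=\Lad(q_G,\D)$. Consider a local method that generates a $\D$-descent sequence on every function in $\F(G,2G)$. For every $x^0$ and $K\ge1$ there is $\phi\in\F(G,2G)$ with $\delta(x^0)>0$ and
\[
\Prob\big(\delta(x^K)\ge c_1e^{-c_2K/\Lambda}\delta(x^0)\big)\ge\tfrac17 .
\]
\end{theorem}
\begin{proof}
We hide the minimizer in nested balls whose centers are shifted, by random signs, along the direction in which descent sequences move most slowly.

\emph{The functions.} By \eqref{eq:dual} there is $y$ with $y^TG^{-1}y=1$ and $N_*(y)^2=1/\Lambda$. Put $u:=G^{-1}y$ and $a(x):=\ve yx$. Then $\|u\|_G=a(u)=1$ and $|a(x)|\le\|x\|_G$. Fix a $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$, and let $\psi(x):=a(x)\chi(\|x\|_G^2)$. Differentiating twice gives $-CG\preceq\nabla^2\psi\preceq CG$, with the absolute constant $C:=6\max|\chi'|+4\max|\chi''|\ge1$. Set
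\[
\eta:=\tfrac1{3C},\qquad r_j:=(\eta/2)^j,\qquad J:=\lceil1024K/(\eta^2\Lambda)\rceil .
\]
For signs $\theta_0,\dots,\theta_{J-1}$, let $z_0:=x^0+2u$ and $z_{j+1}:=z_j+\theta_j\eta r_ju$, and define
\[
\phi_\theta(x):=\tfrac34\|x-z_0\|_G^2-\tfrac32\eta\sum_{j=0}^{J-1}\theta_jr_j^2\,\psi\Big(\frac{x-z_j}{r_j}\Big).
\]
Let $B_j:=\{x:\|x-z_j\|_G\le r_j\}$, and let $B_j'$ be the concentric ball of half the radius. Since $\eta\le\frac13$, we have $B_{j+1}\subseteq B_j'$. The $j$-th summand vanishes outside $B_j$ and is affine on $B_j'$. So at any point at most one summand has a nonzero Hessian, and its contribution lies between $\pm\frac12G$. Hence $\phi_\theta\in\F(G,2G)$.

Completing the square shows, by induction, that $\phi_\theta(x)=\frac34\|x-z_{j+1}\|_G^2+\text{const}$ on $B_j'$. The minimizer is therefore $z_J$, which lies in every $B_j$. From $\frac12\|x-z_J\|_G^2\le\delta(x)\le\|x-z_J\|_G^2$ we get
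\begin{equation}\label{eq:levels}
0<\delta(x^0)\le9,\qquad\delta\le4r_j^2\ \text{ on }B_j,\qquad\delta\ge\tfrac12r_J^2\ \text{ outside }B_J .
\end{equation}

\emph{One stage.} Draw the signs uniformly and independently of the seed. Let $t_j$ be the first $k$ with $x^k\in B_j$, or $\infty$ if there is none. Then $t_0\le\dots\le t_J$. Let $\ell:=\lfloor\eta^2\Lambda/128\rfloor$, and call stage $j<J$ \emph{slow} if $t_j=\infty$ or $t_{j+1}>t_j+\ell$. We claim that each stage is slow with probability at least $\frac14$.

Neither $B_j$ nor the restriction of $\phi_\theta$ to its open complement depends on $\theta_j,\dots,\theta_{J-1}$. By locality, $t_j$ and $x^{t_j}$ do not depend on these signs either. The two possible values of $a(z_{j+1})$ differ by $2\eta r_j$. So with probability at least $\frac12$, either $t_j=\infty$ or
\begin{equation}\label{eq:far}
|a(x^{t_j})-a(z_{j+1})|\ge\eta r_j .
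\end{equation}
Now fix all the signs, and condition on iterates $x^0,\dots,x^t$ for which $t_j=t$ and \eqref{eq:far} holds. To enter $B_{j+1}$, the value of $a$ must change by at least $\eta r_j/2$. By Lemma~\ref{lem:travel} and \eqref{eq:levels},
\[
\E_t\Big[\textstyle\sum_{k=t}^{t+\ell-1}|a(x^{k+1})-a(x^k)|\Big]\le N_*(y)\sqrt{8\ell}\,r_j\le\eta r_j/4 .
\]
By Markov's inequality, the conditional probability of $t_{j+1}\le t+\ell$ is at most $\frac12$. This proves the claim.

\emph{All stages.} The number of slow stages is at most $J$ and has mean at least $J/4$. It thus exceeds $J/8$ with probability at least $\frac17$. In that case $t_J>(\ell+1)J/8\ge K$, so $x^K\notin B_J$, and \eqref{eq:levels} gives
\[
\delta(x^K)/\delta(x^0)\ge(\eta/2)^{2J}/18\ge c_1e^{-c_2K/\Lambda},
\]
with $c_1:=\eta^2/72$ and $c_2:=2048\eta^{-2}\log(2/\eta)$. By averaging, some fixed choice of signs retains probability at least $\frac17$.
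\end{proof}

\section{Parallel samplings and ESO}

So far $\D$ has been abstract. We now identify it, up to a factor of $2$, when the only constraint is the batch size. Let $M\succ0$ and $L_i:=M_{ii}$. Call a law with mean $d$ \emph{$M$-safe} if
\begin{equation}\label{eq:Msafe}
\E[\Diag(s)M\Diag(s)]\preceq\Diag(d).
\end{equation}
Such a law is safe whenever $\nabla^2\phi\preceq M$. For `NSync, \eqref{eq:Msafe} is the usual ESO condition $P\circ M\preceq\Diag(p\bullet w)$ of \cite{QR}, where $P_{ij}:=\Prob(i,j\in\hat S)$. For $\tau\in\{1,\dots,n\}$ let
\[
\D_\tau:=\big\{d\ge0:\ \textstyle\sum_iL_id_i\le\tau,\ \Diag(d)\preceq M^{-1}\big\}.
\]

\begin{theorem}\label{thm:eso}
The mean of every $M$-safe law with batch size at most $\tau$ lies in $\D_\tau$. Conversely, for each $d\in\D_\tau$ there is a sampling with $p_i=L_id_i$ and $|\hat S|\le\tau$ for which `NSync with $w_i=2L_i$ is $M$-safe. Its mean stepsize vector is $d/2$.
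\end{theorem}
\begin{proof}
Write $D=\Diag(d)$. The conditions $DMD\preceq D$, $\;D^{1/2}MD^{1/2}\preceq I$ and $D\preceq M^{-1}$ are equivalent. The first follows from \eqref{eq:Msafe} by Jensen's inequality. The diagonal of \eqref{eq:Msafe} reads $L_i\E[s_i^2]\le d_i$, while $d_i^2\le\Prob(s_i>0)\E[s_i^2]$ by Cauchy--Schwarz. Hence $L_id_i\le\Prob(s_i>0)$, and summing over $i$ gives $d\in\D_\tau$.

For the converse, $D^{1/2}MD^{1/2}\preceq I$ gives $p_i\le1$. So $p$ is majorized by the vector $(1,\dots,1,\alpha,0,\dots,0)$ with the same sum and $\alpha\in[0,1)$. By the Schur--Horn theorem there is a symmetric matrix $W$ with diagonal $p$ and these eigenvalues. In particular $0\preceq W\preceq I$ and $W$ has rank at most $\tau$. Let $\hat S$ be the determinantal sampling with kernel $W$ (see \cite{LM} for this construction). It satisfies $\Prob(S\subseteq\hat S)=\det W_{SS}$ for all $S$. Thus $|\hat S|\le\tau$ and
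\[
P=pp^T+\Diag(p)-W\circ W\preceq pp^T+\Diag(p).
\]
By the Schur product theorem and $DMD\preceq D$,
\[
P\circ M\preceq\Diag(L)\,DMD\,\Diag(L)+\Diag(p\bullet L)\preceq2\Diag(p\bullet L).\qedhere
\]
\end{proof}

If only $\E[|\hat S|]\le\tau$ is required, the coordinates can be included independently, as in \cite{HR}. The proof is the same.

\section{Optimal probabilities}

Let $0\prec G\preceq M$, and define the optimal serial and fully parallel condition numbers
\begin{align*}
\Lambda_{OS}&:=\min\big\{\textstyle\sum_iL_i/v_i:\ 0\prec\Diag(v)\preceq G\big\},\\
\Lambda_{FP}&:=\min\big\{\kappa:\ M\preceq\Diag(w)\preceq\kappa G\ \text{ for some }w\big\}.
\end{align*}
These are semidefinite programs, in the variables $v^{-1}$ and $(\kappa,w)$ respectively. Let $\bar v$ and $\bar w$ be solutions, and put
\begin{equation}\label{eq:popt}
\Lambda_\tau:=\frac{\Lambda_{OS}}\tau+\Lambda_{FP},\qquad p_i^*:=\frac{L_i}{\Lambda_{OS}\bar v_i/\tau+\bar w_i}.
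\end{equation}
We say that a method \emph{reaches accuracy $\epsilon$} in $K$ iterations if $\E[\delta(x^K)]\le\epsilon\delta(x^0)$ for every $x^0$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\epsilon_0>0$ such that the following hold for all $0\prec G\preceq M$, all $\tau\in\{1,\dots,n\}$ and all $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] `NSync with marginals $p^*$, the sampling of Theorem~\ref{thm:eso} and $w_i=2L_i$ updates at most $\tau$ coordinates per iteration. It reaches accuracy $\epsilon$ on every $\phi\in\F(G,M)$ in $\lceil2\Lambda_\tau\log(1/\epsilon)\rceil$ iterations.
\item[(ii)] Every instance of Algorithm~\ref{alg} with $M$-safe laws of batch size at most $\tau$ needs at least $(1-\sqrt\epsilon)^2\Lambda_\tau/\pi$ iterations to reach accuracy $\epsilon$ on $q_G$, even if it knows the objective.
\item[(iii)] If $M\succeq2G$ and $\epsilon\le\epsilon_0$, every such instance that is local needs at least $c\Lambda_\tau\log(1/\epsilon)$ iterations to reach accuracy $\epsilon$ on all of $\F(G,M)$.
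\end{enumerate}
\end{theorem}
\begin{proof}
Let $d_i:=p_i^*/L_i$ and $D:=\Diag(d)$. Then $\sum_iL_id_i\le(\tau/\Lambda_{OS})\sum_iL_i/\bar v_i=\tau$, and
\[
M\preceq\Diag(\bar w)\preceq D^{-1}\preceq\Lambda_\tau G .
\]
So $d\in\D_\tau$ and Theorem~\ref{thm:eso} applies. With $g=\nabla\phi(x)$, the expected decrease in one iteration is at least
\[
\tfrac14\|g\|_d^2\ge\frac{g^TG^{-1}g}{4\Lambda_\tau}\ge\frac{\delta(x)}{2\Lambda_\tau},
\]
by strong convexity, as in \cite{RT}. This proves (i).

Now take any positive $d\in\D_\tau$ and let $\lambda:=\lambda(q_G,d)$, so that $M\preceq\Diag(d)^{-1}\preceq\lambda G$. The choice $w=d^{-1}$ shows that $\Lambda_{FP}\le\lambda$. The choice $v=(\lambda d)^{-1}$ shows that $\Lambda_{OS}\le\lambda\tau$. Hence $\Lst(q_G,\D_\tau)\ge\Lambda_\tau/2$, and Theorem~\ref{thm:gap}(i) gives
\[
\Lad(q_G,\D_\tau)\ge\Lambda_\tau/\pi .
\]
By Theorem~\ref{thm:eso}, the methods in (ii) and (iii) generate $\D_\tau$-descent sequences on $\F(G,M)$. Claim (ii) follows from Theorem~\ref{thm:time}(i). In (iii) we have $\F(G,2G)\subseteq\F(G,M)$, so Theorem~\ref{thm:log} gives $\epsilon\ge(c_1/7)\exp(-\pi c_2K/\Lambda_\tau)$. Take $\epsilon_0=(c_1/7)^2$ and $c=1/(2\pi c_2)$.
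\end{proof}

The condition $M\succeq2G$ can always be met by halving $G$, which enlarges the class and only doubles $\Lambda_\tau$.

\textbf{Serial setting.} For diagonal $G=\Diag(v)$ we have $\bar v=v$, and $\Lambda_{OS}=\sum_iL_i/v_i$ is the optimal serial complexity of \cite{RT} (our $L_i$ include the regularizer). The probabilities $p_i\propto L_i/v_i$ found there are thus optimal, up to a constant, among all adaptive rules. For general $G$ the same formula applies with $\bar v$ in place of $v$. Replacing $G$ by its best diagonal minorant loses only a constant.

\textbf{Where parallel speedup ends.} For every $v>0$ we have $M\preceq(\sum_iL_i/v_i)\Diag(v)$, which gives $\Lambda_{FP}\le\Lambda_{OS}$. Taking $v=\bar w/\Lambda_{FP}$ gives $\Lambda_{OS}\le n\Lambda_{FP}$. By Theorem~\ref{thm:main}, speedup is linear up to the batch size
\[
\tau^*:=\Lambda_{OS}/\Lambda_{FP}\in[1,n],
\]
and no rule with $M$-safe laws extends it further. This also explains the observation in \cite{RT} that a serial method can beat the fully parallel one. The effect comes from the parallel stepsizes used there. By Jensen's inequality, replacing a safe law by its mean gives a safe deterministic method with the same $\lambda(\phi,d)$.

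\textbf{Stepsizes without ESO.} The term $\Lambda_{OS}/\tau$ does not depend on the ESO. Suppose that each step $h$ of a method changes at most $\tau$ coordinates and decreases $\phi$ by at least $\frac\alpha2\|h\|_L^2$. On a quadratic with Hessian $M$, serial steps with relaxation parameter $\omega\in(0,2)$ have $\alpha=(2-\omega)/\omega$. By Cauchy--Schwarz, such a method satisfies Assumption~\ref{ass:descent} with $\D=\{d\ge0:\sum_iL_id_i\le\tau/\alpha\}$. For this set $\Lst(q_G,\D)=\alpha\Lambda_{OS}/\tau$. So (ii) and (iii) hold for these methods with $\alpha\Lambda_{OS}/\tau$ in place of $\Lambda_\tau$.

\section{Examples}\label{sec:ex}

On a single function, our bounds leave adaptivity three possible advantages: a factor $\log(2+r)$ on singular quadratics, a factor $\log(1/\epsilon)$ at high accuracy, and a factor $n$ on general functions. Each of them occurs.

\begin{example}[Redundant equations]
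Consider a consistent system $\ve{a_i}z=b_i$, $i=1,\dots,n$, with unit vectors $a_i\in\R^m$. The Kaczmarz method is serial coordinate descent on $\phi(x)=\frac12\|\sum_ix_ia_i\|_2^2-\ve bx$, with $z=\sum_ix_ia_i$. The nullity $r$ is the number of redundant equations. By Theorems~\ref{thm:time} and~\ref{thm:gap}, no row selection rule cuts the error by a factor of $4$ more than $O(\log(2+r))$ times faster than the best fixed probabilities.

To see that this is sharp, let the $a_i$ form a maximal $1$-separated subset of the unit sphere. A volume comparison gives $r<n\le3^m$. By maximality, every unit vector $z$ has $\ve{a_i}z\ge\frac12$ for some $i$, so \eqref{eq:dual} gives $\Lad\le4$. On the other hand, $\sum_ip_ia_ia_i^T$ has trace $1$, and hence an eigenvalue at most $1/m$. So $\Lst\ge m\ge\log_3r$, with $m$ arbitrarily large.
\end{example}

\begin{example}[A cyclic order at high accuracy]\label{ex:cyclic}
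Let $n=2m\ge4$ and $0<\mu\le1$. For $x=(z,y)\in\R^m\times\R^m$ let
\[
\phi(x)=\tfrac12\big\|z+m^{-1/2}(\textstyle\sum_iy_i)\mathbf 1\big\|_2^2+\tfrac\mu2\|y\|_2^2 .
\]
We work in the serial setting, where $L_i$ equals $1$ on $z$ and $1+\mu$ on $y$.

The point $y=\mathbf 1$, $z=-\sqrt m\,\mathbf 1$ has $2\phi=\mu m$ and $N\ge m^{3/2}$, so $\Lad\ge m^2/\mu$. A static method has $\E[x^k]=(I-\Diag(d)A)^kx^0$, where $A$ is the Hessian, and $\Diag(d)A$ has an eigenvalue in $[0,1/\Lad]$. Starting at a corresponding eigenvector gives $\E[\phi(x^k)]\ge(1-\mu/m^2)^{2k}\phi(x^0)$. So \emph{every} choice of fixed probabilities needs $\Omega(n^2\mu^{-1}\log(1/\epsilon))$ iterations.

Now sweep through $z_1,\dots,z_m,y_1,\dots,y_m$ in this order. The partial derivative in $y_i$ is $\rho+\mu y_i$, where $\rho:=m^{-1/2}\sum_jz_j+\sum_jy_j$. After the pass through $z$ we have $\rho=0$ and $\phi=\frac\mu2\|y\|_2^2$. After $y_i$ is updated to $y_i^+$ we have $\rho=-\mu y_i^+$. Hence
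\[
(1+\mu)y_i^+=y_i+\mu y_{i-1}^+,\qquad y_0^+:=0 .
\]
Thus a sweep multiplies $y$ by $R:=((1+\mu)I-\mu Z)^{-1}$, where $Z$ is the lower shift matrix. Conjugation by $\Diag(2^{-1},\dots,2^{-m})$ turns $Z$ into $Z/2$, so
\[
\|R^k\|_2^2\le4^m(1+\mu/2)^{-2k}\le2^{n-\mu k}.
\]
After $k+1$ sweeps, $\phi\le2^{n-\mu k}\phi(x^0)$. The cyclic order therefore needs only $O(n\mu^{-1}(n+\log(1/\epsilon)))$ iterations. It beats all fixed probabilities by a factor $\Omega(\min\{n,\log(1/\epsilon)\})$, however ill-conditioned the problem is.
\end{example}

\begin{example}[Greedy serial beats every static parallel method]
For even $n$ let
\[
\phi(x)=\tfrac12\sum_i\min\{x_i,0\}^2+\tfrac1{2n}\Big(\sum_ix_i\Big)^2+\tfrac12\ve bx^2+\tfrac1{2n}\|x\|_2^2,\qquad b_i:=(-1)^i .
\]
This function is strongly convex, its minimizer is $0$, and we may take $L_i=3$. Since $\|x\|_1=\sum_ix_i+2\sum_i|\min\{x_i,0\}|$, Cauchy--Schwarz gives $\|x\|_1^2\le10n\,\phi(x)$. So $\Lad\le15n$ in the serial setting. By Theorem~\ref{thm:time}(ii), the greedy rule reaches accuracy $\epsilon$ in $\lceil60n\log(1/\epsilon)\rceil$ single-coordinate updates.

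Now take any safe law, of any batch size, with mean $d$. Choose $x$ with $\nabla\phi(x)=b$, which is possible by strong convexity, and put $\Sigma:=\sum_id_i$. Convexity of $\phi-\frac12\ve b\cdot^2$, Jensen's inequality and \eqref{eq:safe} give
\[
\phi(x)-\Sigma+\tfrac12\Sigma^2\le\phi(x-d\bullet b)\le\phi(x)-\tfrac12\Sigma .
\]
So $d$ lies in $\D':=\{d\ge0:\sum_id_i\le1\}$. Every positive $d\in\D'$ has $d_i,d_j\le2/n$ for some odd $i$ and even $j$. At $x=e^i+e^j$ we then have $2\phi(x)=6/n$ and $\|x\|^2_{d^{-1}}\ge n$, so $\Lst(\phi,\D')\ge n^2/6$. By Theorem~\ref{thm:time}(i), every static method with a safe law needs at least $n^2/24$ iterations to reach accuracy $\frac14$, even if it updates all coordinates at every iteration.

Hence the bound $\Lst\le\frac\pi2n\Lad$ has the right order. On this function one coordinate per iteration beats all coordinates per iteration for every fixed choice of safe stepsizes.
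\end{example}

\small
\begin{thebibliography}{99}
\bibitem{CQR} D. Csiba, Z. Qu and P. Richt\'arik. Stochastic dual coordinate ascent with adaptive probabilities. \emph{ICML}, 2015.
\bibitem{CR} D. Csiba and P. Richt\'arik. Importance sampling for minibatches. \emph{J. Mach. Learn. Res.}, 19(27), 2018.
\bibitem{GD} T. Glasmachers and \"U. Dogan. Coordinate descent with online adaptation of coordinate frequencies. arXiv:1401.3737, 2014.
\bibitem{GMMN} R. M. Gower, D. Molitor, J. Moorman and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.
\bibitem{GR} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36(4), 2015.
\bibitem{GOPV} M. G\"urb\"uzbalaban, A. Ozdaglar, P. A. Parrilo and N. D. Vanli. When cyclic coordinate descent outperforms randomized coordinate descent. \emph{NIPS}, 2017.
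\bibitem{HR} F. Hanzely and P. Richt\'arik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. \emph{AISTATS}, 2019. arXiv:1809.09354.
\bibitem{LM} V. Loonis and X. Mary. Determinantal sampling designs. \emph{J. Statist. Plann. Inference}, 199, 2019.
\bibitem{Maurey} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque}, 11, 1974.
\bibitem{NNG} I. Necoara, Yu. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.}, 175, 2019.
\bibitem{NRT} A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86, 1999.
\bibitem{Nesterov} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9, 1998. See also: Global quadratic optimization via conic relaxation, CORE Discussion Paper, 1998.
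\bibitem{Nutini} J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. \emph{ICML}, 2015. arXiv:1506.00552.
\bibitem{Pisier} G. Pisier. \emph{Factorization of Linear Operators and Geometry of Banach Spaces}. CBMS 60, AMS, 1986.
\bibitem{QR} Z. Qu and P. Richt\'arik. Coordinate descent with arbitrary sampling II: Expected separable overapproximation. \emph{Optim. Methods Softw.}, 31(5), 2016.
\bibitem{RT} P. Richt\'arik and M. Tak\'a\v{c}. On optimal probabilities in stochastic coordinate descent methods. \emph{Optim. Lett.}, 10(6), 2016. arXiv:1310.3438.
\bibitem{SRJ} S. U. Stich, A. Raj and M. Jaggi. Safe adaptive importance sampling. \emph{NIPS}, 2017.
\bibitem{YD} R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.
\end{thebibliography}

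\end{document}
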